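# When Counterfactual Stability Is Just Gumbel-Max

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals about a categorical outcome depend on the mechanism that samples it, and experiments cannot reveal that mechanism. A standard remedy is to assume counterfactual stability and to use the Gumbel-max mechanism, which satisfies it. Oberst and Sontag, who introduced the assumption, left open whether it determines the counterfactuals. It is known to do so for two outcomes and to fail in some finite examples. We settle the question for any number of outcomes and every closed family of positive interventional distributions, finite or infinite. Stability identifies all counterfactuals if and only if the family meets two explicit geometric conditions, and the identified values are those of Gumbel-max. For finite families we obtain a polynomial-time test, along with an exact criterion for each query that compares two interventions. A linear softmax layer with distinct output embeddings fails the conditions unless it can express every positive distribution. Finally, every stable mechanism defined on a grid of logits with spacing $\gamma$ couples any two interventions within total variation distance $2\gamma$ of Gumbel-max, however many outcomes there are.

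## 1 Introduction

Many questions about learned systems concern an individual case in a world that did not occur. We may ask which state a patient would have reached under another treatment, or which word a language model would have produced had the prompt named another gender. Experiments reveal the distribution of the outcome in each world separately. The answer depends on how the worlds are coupled.

For a binary outcome, monotonicity determines the coupling (Pearl 1999; Tian and Pearl 2000). Oberst and Sontag (2019) extended monotonicity to categorical outcomes. Their condition, *counterfactual stability*, allows the outcome to move from $i$ to $j$ only if the odds of $j$ against $i$ have increased. They proved that Gumbel-max sampling is stable and left open whether it is the only stable mechanism. Haugh and Singal (2023) gave finite models in which it is not.

The answer turns out to depend on which other interventions the mechanism must handle. Take
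$$p=(\tfrac13,\tfrac13,\tfrac13),\qquad q=(\tfrac16,\tfrac13,\tfrac12).$$
A stable coupling moves mass $a$ from outcome 1 to 2, mass $a$ from 2 to 3, and mass $\frac16-a$ from 1 to 3, for any $a\in[0,\frac16]$. The probability of outcome 2 in both worlds can therefore be anything in $[\frac16,\frac13]$. Now suppose the model also contains an intervention with distribution $(\frac27,\frac27,\frac37)$. We will see that the same probability must equal $\frac27$, although the query does not mention the third world.

Our approach has a parallel in Rosenblatt and Witter (2023). They relate counterfactual fairness, which compares worlds, to demographic parity, which concerns only distributions of outputs. Their device is to let a predictor's own output play the role of the latent variable. In our setting, the outputs of a mechanism in auxiliary worlds stand in for its latent state. A statement about several worlds then becomes a sum of statements about one world each.

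### Preliminaries and Notation

The outcomes are $[k]=\{1,\dots,k\}$ with $k\ge2$. We describe a positive distribution by logits $x\in\mathbb R^k$ and write
$$\sigma_i(x)=\frac{e^{x_i}}{\sum_m e^{x_m}},\qquad \sigma_B(x)=\sum_{i\in B}\sigma_i(x).$$
The indicator vector of $B\subseteq[k]$ is $\mathbf 1_B$, and $\mathbf 1=\mathbf 1_{[k]}$. The coordinatewise maximum is $x\vee y$, and $x_+=x\vee0$. We write $\mathbb I[\cdot]$ for the indicator of an event and $\|\cdot\|$ for the maximum norm.

A *family* is a nonempty closed set $D\subseteq\mathbb R^k$ that is invariant under adding multiples of $\mathbf 1$. It lists the distributions that interventions can produce. We call $D$ *finite* if it represents finitely many distributions.

A *mechanism on $D$* consists of a latent variable $U$ and outcomes $Y_x=f(x,U)$ such that $\Pr(Y_x=i)=\sigma_i(x)$ for all $x\in D$. We place no other restriction on $U$ or $f$. Every relation between outcomes below involves finitely many worlds and is understood to hold almost surely.

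### Stability Definitions

**Definition 1 (Counterfactual Stability; Oberst and Sontag 2019).** A mechanism on $D$ is *stable* if, for all $x,y\in D$ and $i\ne j$,
$$y_i-x_i\ \ge\ y_j-x_j\quad\Longrightarrow\quad \Pr(Y_x=i,\ Y_y=j)=0.$$

The hypothesis says that $\sigma_i(y)/\sigma_i(x)\ge\sigma_j(y)/\sigma_j(x)$. In particular, two interventions with the same distribution produce the same outcome, so indexing interventions by logits loses nothing.

**Definition 2 (Gumbel-Max).** The Gumbel-max mechanism is $Y_x=\arg\max_i(x_i+G_i)$, where the $G_i$ are independent standard Gumbel variables.

Any rule that maximizes logits plus noise, with ties of probability zero, satisfies the implication in Definition 1. Indeed, if $i$ beats $j$ at $x$ and $j$ beats $i$ at $y$, then $y_j-x_j>y_i-x_i$.

**Definition 3 (Identification).** An *$n$-world query* is an event $\{Y_{x^1}=i_1,\dots,Y_{x^n}=i_n\}$ with $x^1,\dots,x^n\in D$. It is *identified on $D$* if all stable mechanisms on $D$ give it the same probability.

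The usual counterfactual $\Pr(Y_y=j\mid Y_x=i)$ is a two-world probability divided by the known number $\sigma_i(x)$. Since Gumbel-max is stable on every family, an identified query always takes its Gumbel-max value.

### Our Contributions

Our main question is the following:

> For which families of interventions does stability force Gumbel-max?

We answer it with a necessary and sufficient condition, Criterion 6. If the criterion holds, then every query about any number of worlds is identified (Theorem 9). If it fails, then some two-world query is not identified (Theorem 11).

An analyst whose family fails the criterion has a second question:

> How much does stability still determine?

For finite families, we determine exactly which two-world queries are identified (Proposition 17). For grids of logits, we bound the remaining ambiguity independently of $k$ (Theorem 16).

**Outline**

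- Section 2 states the criterion and proves both directions.
- Section 3 applies it to the full simplex, finite tables, convex families, linear softmax layers, and general outcome spaces. It then treats grids and individual queries.

### Related Work

Gumbel-max counterfactuals are used to explain sequential decisions (Tsirtsis, De, and Gomez-Rodriguez 2021), to generate counterfactual text (Chatzi et al. 2025; Ravfogel et al. 2025), and to handle nominal variables in Gaussian-process causal models (Sinnott, Karimi, and Kohandel 2026). Lorberbom et al. (2021) learn alternative mechanisms.

The closest work is that of Haugh and Singal (2023), who express stability through linear constraints and compute bounds in finite models. Lally, Kazemi, and Paoletti (2025, 2026) bound counterfactual transition probabilities in Markov decision processes. To our knowledge, no earlier work characterizes the families on which stability gives point identification.

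Several of our ingredients have counterparts in discrete choice. Yellott (1977) characterized Gumbel noise among independent, identically distributed additive noises. In any additive random utility model, the choice probabilities are the gradient of a potential whose mixed derivatives give the density of the noise differences (McFadden 1981; Fosgerau, McFadden, and Bierlaire 2013). Lemma 10 uses this relation. For such models, de Palma and Kilani (2011) express transition probabilities as integrals along the path used in Lemma 7. That path is a tropical line segment (Develin and Sturmfels 2004). The Gumbel-max probability of agreement between two worlds also appears in Moulton and Jiang (2018).

Stability is a strict form of weak monotonicity in mechanism design, which yields an additive representation on convex domains (Saks and Yu 2005). Combining this with the discrete choice results gives another route to the special case $D=\mathbb R^k$. Our theorem assumes neither additivity nor convexity, covers discrete and lower-dimensional families, and includes the converse. The obstruction we find at four outcomes resembles the non-uniqueness of random utility representations over menus (Fishburn 1998; Turansick 2022).

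## 2 When Stability Is Gumbel-Max

We begin with an elementary consequence of Definition 1: lowering the competitors of the winner does not change the winner.

**Lemma 4.** *Consider a stable mechanism and $x,z\in D$ with $x\le z$ coordinatewise. If $x_m=z_m$, then $Y_z=m$ implies $Y_x=m$.*

*Proof.* The vector $x-z$ attains its maximum at $m$. Stability therefore forbids every move away from $m$ in passing from $z$ to $x$. ∎

The lemma suggests looking at the smallest logits that lie above two given ones.

**Definition 5 (Joins, Steps, and Free Pairs).**

- The *join* of $x$ and $y$ at outcome $i$ is $x\vee_i y=(x-x_i\mathbf 1)\vee(y-y_i\mathbf 1)$.
- A *step* is a pair $x,y$ with $y=x+\ell\mathbf 1_B$, where $\ell>0$ and $\emptyset\ne B\ne[k]$. For a step we write $A=[k]\setminus B$ and $x(t)=x+t\mathbf 1_B$. The step is *wide* if $|A|\ge2$ and $|B|\ge2$.
- A pair of distinct outcomes $m,m'$ is *free at $z$* if $z$ is a limit of points $z'\in D$ with $z'_m-z'_{m'}\ne z_m-z_{m'}$.

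In terms of distributions, the join of $p$ and $q$ at $i$ is proportional to $\max(p/p_i,\ q/q_i)$. The third distribution in our opening example is the join at outcome 2. A step is a pair of distributions whose likelihood ratio takes exactly two values. A pair of outcomes is free if arbitrarily small changes within the family alter its odds.

**Criterion 6.**

- **(J)** For all $x,y\in D$ and $i\in[k]$, the join $x\vee_i y$ lies in $D$.
- **(S)** For every wide step with endpoints in $D$ and every $t\in(0,\ell)$, either all pairs in $A$ or all pairs in $B$ are free at $x(t)$.

The role of (J) is to reduce two-world queries to steps.

**Lemma 7.** *Consider a stable mechanism. Let $x,y\in D$ and $\delta=y-x$.*

*(a) If $x\vee_i y\in D$, then $\mathbb I[Y_x=Y_y=i]=\mathbb I[Y_{x\vee_i y}=i]$.*

*(b) Suppose $\delta_j>\delta_i$. Let $d_0>\dots>d_n$ be the distinct entries of $\delta$ in $[\delta_i,\delta_j]$, and put $z^a=x\vee(y-d_a\mathbf 1)$. Each $z^a$ is a join of $x$ and $y$, up to a multiple of $\mathbf 1$. Each pair $z^{a-1},z^a$ is a step with set $B_a=\{m:\delta_m>d_a\}$. If every $z^a$ lies in $D$, then*
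$$\mathbb I[Y_x=i,\ Y_y=j]=\sum_{a=1}^n\mathbb I[Y_{z^{a-1}}=i,\ Y_{z^a}=j].$$

*Proof.* Let $z=x\vee(y-d\mathbf 1)=x+(\delta-d\mathbf 1)_+$. When $d=\delta_m$, this is $x\vee_m y$ up to a multiple of $\mathbf 1$. The same formula gives $z^a-z^{a-1}=(d_{a-1}-d_a)\mathbf 1_{B_a}$.

Suppose $z\in D$ and $Y_z=m$. Lemma 4 gives
$$\delta_m\le d\ \Rightarrow\ Y_x=m,\qquad\qquad \delta_m\ge d\ \Rightarrow\ Y_y=m. \tag{1}$$
In particular, $Y_z\in\{Y_x,Y_y\}$. Taking $d=\delta_i$ proves (a).

For (b), if any term on the right equals one, then (1) gives $Y_x=i$ and $Y_y=j$. Conversely, suppose $Y_x=i$ and $Y_y=j$. Then every $Y_{z^a}$ lies in $\{i,j\}$. By (1), $Y_{z^0}=j$ would force $Y_x=j$, so $Y_{z^0}=i$. Similarly, $Y_{z^n}=j$. Each $B_a$ contains $j$ and omits $i$, so stability forbids a move from $j$ back to $i$. Exactly one term on the right therefore equals one. ∎

Along a step in $D$, a stable outcome can change only by moving from $A$ to $B$. Hence, for $i\in A$ and $j\in B$,
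$$\begin{aligned}
\mathbb I[Y_x=i,\ Y_y\in B]&=\mathbb I[Y_x=i]-\mathbb I[Y_y=i],\\
\mathbb I[Y_x\in A,\ Y_y=j]&=\mathbb I[Y_y=j]-\mathbb I[Y_x=j].
\end{aligned}\tag{2}$$
For the same reason, the outcome changes at most once along a subdivision $0=t_0<\dots<t_n=\ell$ whose points $x(t_a)$ lie in $D$. Thus
$$\mathbb I[Y_x=i,\ Y_y=j]=\sum_{a=1}^n\mathbb I[Y_{x(t_{a-1})}=i,\ Y_{x(t_a)}=j]. \tag{3}$$

Equation (2) determines the row and column sums of the table of moves from $A$ to $B$. For a wide step, these sums do not determine the entries. Table 1 gives an example, in a family of two distributions that satisfies (J).

| Mechanism | $1\to3$ | $1\to4$ | $2\to3$ | $2\to4$ |
|---|---|---|---|---|
| Gumbel-max | 1/16 | 1/16 | 1/16 | 1/16 |
| Another stable mechanism | 1/8 | 0 | 0 | 1/8 |

*Table 1: Probabilities of the moves from $(\frac14,\frac14,\frac14,\frac14)$ to $(\frac18,\frac18,\frac38,\frac38)$.*

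To recover the entries, we first raise some outcomes in $B$ slightly and then raise only the others. Any move during the second stage has a known set of destinations.

**Lemma 8.** *Consider a stable mechanism and a step $x,\ y=x+h\mathbf 1_B$ in $D$. Let $\emptyset\ne Z\subseteq B$. Let $\psi\in\mathbb R^k$ vanish on $A\cup Z$ and be at least $h$ on $B\setminus Z$. Suppose that $w=x+\psi$ and $w'=w\vee y=w+h\mathbf 1_Z$ lie in $D$. For $i\in A$, put*
$$F_i=\mathbb I[Y_x=i,\ Y_y\in Z],\qquad L_i=\mathbb I[Y_w=i]-\mathbb I[Y_{w'}=i].$$
*Then $0\le L_i\le F_i$ and $\sum_{i\in A}\mathbb E L_i\ge e^{-2\|\psi\|}\sum_{i\in A}\mathbb E F_i$.*

*Proof.* Applying (2) to the step $w,w'$ gives $L_i=\mathbb I[Y_w=i,\ Y_{w'}\in Z]$. We have $x\le w$ with equality on $A$, and $y\le w'$ with equality on $Z$. Lemma 4 now gives $L_i\le F_i$.

Using (2) and differentiating the softmax,
$$\sum_{i\in A}\mathbb E F_i=\sigma_Z(y)-\sigma_Z(x)=\int_0^h(\sigma_A\sigma_Z)(x+u\mathbf 1_B)\,du,$$
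$$\sum_{i\in A}\mathbb E L_i=\sigma_A(w)-\sigma_A(w')=\int_0^h(\sigma_A\sigma_Z)(w+u\mathbf 1_Z)\,du.$$
The two arguments agree on $A\cup Z$. Elsewhere, the second exceeds the first by at most $\|\psi\|$. Each factor in the second integrand is therefore at least $e^{-\|\psi\|}$ times its counterpart in the first. ∎

We can now show that the criterion is sufficient.

**Theorem 9.** *If $D$ satisfies Criterion 6, then every query is identified on $D$. That is, every stable mechanism on $D$ has the same finite-dimensional distributions as Gumbel-max.*

*Proof.* Call a function of finitely many outcomes *linear* if it is a finite linear combination of one-world indicators $\mathbb I[Y_x=i]$ with $x\in D$. Call a function $F$ *reducible* if, for each $\varepsilon>0$, there is a single linear $L$ such that $\mathbb E|F-L|\le\varepsilon$ under every stable mechanism on $D$.

Reducible functions form a vector space, which is closed under approximation in this uniform sense. The mean of a linear function is fixed by $\sigma$, so the mean of a reducible function does not depend on the mechanism. It suffices to show that the indicator of every query is reducible.

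We start with a step $x,\ y=x+\ell\mathbf 1_B$ in $D$ and outcomes $i\in A$, $j\in B$. If the step is not wide, then $\mathbb I[Y_x=i,\ Y_y=j]$ is linear by (2). So assume it is wide. Because $D$ is closed, (S) implies that $x(t)\in D$ for all $t\in[0,\ell]$.

*Part 1: free pairs supply parallel copies of the step.* Suppose all pairs in $B$ are free at $x(t_0)$, and fix $0<t<t_0<\ell$. Call $\psi\ge0$ *admissible* if it vanishes on $A$ and $x(s)+\psi\in D$ for all $s\in[0,t]$. Its *zero set* is $\{b\in B:\psi_b=0\}$. Let $\mathcal Z$ consist of the sets that are zero sets of admissible vectors of arbitrarily small norm.

The vector $0$ is admissible, so $B\in\mathcal Z$. Taking joins at an element of $A$ shows that the maximum of two admissible vectors is admissible. Hence $\mathcal Z$ is closed under intersection.

We claim that $\mathcal Z$ separates any two distinct $b,b'\in B$. There is a sequence of vectors $\eta\to0$ with $x(t_0)+\eta\in D$ and $\eta_b\ne\eta_{b'}$. After passing to a subsequence and possibly exchanging $b$ and $b'$, we may assume that $\eta_b<\eta_{b'}$ and $2\|\eta\|\le t_0-t$. For $s\in[0,t]$, the point
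$$x(t_0)+\eta+(s-t_0-\eta_b)\mathbf 1$$
lies in $D$, agrees with $x(s)$ at $b$, and is at most $x(s)$ on $A$. By (J), its maximum with $x(s)$ lies in $D$. This maximum is $x(s)+\psi$, where $\psi_m=(\eta_m-\eta_b)_+$ on $B$ and $\psi=0$ on $A$.

The vector $\psi$ does not depend on $s$, so it is admissible. Its zero set contains $b$ and omits $b'$. Some zero set occurs infinitely often along the sequence, which proves the claim.

The span of the indicators of sets in $\mathcal Z$ thus contains the constants, is closed under products, and separates the points of the finite set $B$. It therefore contains every function on $B$.

*Part 2: the copies recover the table of moves.* Fix a nonempty $Z\in\mathcal Z$ and an admissible $\psi$ with zero set $Z$. Divide $[0,t]$ into equal intervals whose length $h$ is at most every positive entry of $\psi$. Lemma 8 applies to each resulting step: its point $w$ lies in $D$ by admissibility, and its point $w'$ lies in $D$ by a join at an element of $A$.

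Let $L$ be the sum of the functions $L_i$ over these steps. By (3), the corresponding sum of the $F_i$ is $F=\mathbb I[Y_x=i,\ Y_{x(t)}\in Z]$. The differences $F_{i'}-L_{i'}$ are nonnegative for every $i'\in A$, so
$$\mathbb E|F-L|\le\big(1-e^{-2\|\psi\|}\big)\Pr(Y_x\in A,\ Y_{x(t)}\in Z)\le2\|\psi\|.$$
Since $\psi$ can be arbitrarily small, $F$ is reducible. By Part 1, taking linear combinations over $Z$ shows that $\mathbb I[Y_x=i,\ Y_{x(t)}=j]$ is reducible.

*Part 3: the whole step.* Read backwards, the step raises $A$, because $y+s\mathbf 1_A=x(\ell-s)+s\mathbf 1$. So if all pairs in $A$ are free at $x(t_0)$, the same argument shows that $\mathbb I[Y_{x(t')}=i,\ Y_y=j]$ is reducible for $t'\in(t_0,\ell)$.

Let $t^*$ be the supremum of the times in $(0,\ell)$ at which all pairs in $B$ are free, with $t^*=0$ if there are none. By (S), all pairs in $A$ are free at every time in $(t^*,\ell)$. Choose $t<t^*<t'$ in $(0,\ell)$, except that we take $t=0$ if $t^*=0$ and $t'=\ell$ if $t^*=\ell$.

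Split the step at $t$ and $t'$ using (3). The first and last terms are reducible or zero. The middle term has mean at most $\sigma_B(x(t'))-\sigma_B(x(t))$ under every stable mechanism. Letting $t,t'\to t^*$ shows that $\mathbb I[Y_x=i,\ Y_y=j]$ is reducible.

*Part 4: all queries.* By Lemma 7 and (J), each two-world indicator is zero, a one-world indicator, or a sum of indicators for steps. Hence it is reducible.

We finish by induction on the number of worlds. Let $F$ be reducible and let $H$ be a one-world indicator. If a linear $L$ approximates $F$ within $\varepsilon$, then $LH$ approximates $FH$ within $\varepsilon$. The function $LH$ is a finite linear combination of two-world indicators, so it is reducible. Therefore $FH$ is reducible. ∎

For the converse, we change the latent distribution in a way that no single world in $D$ can detect. A *bump* is a smooth function $W:\mathbb R^k\to\mathbb R$ that is invariant under adding multiples of $\mathbf 1$ and has compact support in $\mathbb R^k/\mathbb R\mathbf 1$.

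**Lemma 10.** *Let $W$ be a bump with $\nabla W=0$ on $D$. For all sufficiently small $\varepsilon>0$, there is a stable mechanism on $D$ whose probabilities differ from those of Gumbel-max as follows.*

*(a) The probability of $\{Y_x=Y_y=i\}$ changes by $\varepsilon\,\partial_iW(x\vee_i y)$.*

*(b) In the notation of Lemma 7(b), and whether or not the $z^a$ lie in $D$, the probability of $\{Y_x=i,\ Y_y=j\}$ changes by*
$$-\varepsilon\sum_{a=1}^n\int_0^{d_{a-1}-d_a}\partial_i\partial_jW(z^{a-1}+t\mathbf 1_{B_a})\,dt.$$

*Proof.* Let $U$ take values in $\mathbb R^k/\mathbb R\mathbf 1$, and put $Y_x=\arg\max_m(x_m-U_m)$ for every $x\in\mathbb R^k$. We integrate over the quotient by fixing one coordinate. The choice of coordinate does not matter, since the changes of variables have determinant $\pm1$.

Gumbel-max corresponds to $U=-G$, which has the positive continuous density $\rho(u)=(k-1)!\prod_m\sigma_m(u)$. Set
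$$g=(-1)^{k-1}\partial_1\cdots\partial_kW.$$
This function is bounded, compactly supported, and has integral zero. Hence $\rho+\varepsilon g$ is a probability density for small $\varepsilon$. Give $U$ this density.

With $u_i=x_i$ fixed, the event $Y_x=i$ is the orthant $\{u_m>x_m\text{ for all }m\ne i\}$. Integrating one coordinate at a time gives
$$\Pr(Y_x=i)=\sigma_i(x)+\varepsilon\,\partial_iW(x). \tag{4}$$
The last term vanishes on $D$, so we have a stable mechanism on $D$.

The proof of Lemma 7 uses only the implication in Definition 1, which our rule satisfies on all of $\mathbb R^k$. Its identities therefore hold even for joins outside $D$. Part (a) now follows from (4).

For (b), it suffices to treat one step $x,\ y=x+\ell\mathbf 1_B$ in $\mathbb R^k$, with $i\in A$ and $j\in B$. The outcome moves from $i$ to $j$ exactly when $i$ is best in $A$, $j$ is best in $B$, and $j$ overtakes $i$ at some time $t\in(0,\ell)$. With $u_i=x_i$, this means that $u_j=x_j+t$ and $u_m>x(t)_m$ for all $m\ne i,j$. Integrating $g$ over these $k-2$ coordinates gives $-\partial_i\partial_jW(x(t))$. Integrating over $t$ finishes the proof. ∎

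**Theorem 11.** *If every two-world query is identified on $D$, then $D$ satisfies Criterion 6.*

*Proof.* Suppose (J) fails, so that $z=x\vee_i y\notin D$ for some $x,y\in D$. Since $D$ is closed, there is a bump $W$ supported away from $D$ with $\partial_iW(z)\ne0$. By Lemma 10(a), the query $\{Y_x=Y_y=i\}$ is not identified.

Now suppose (S) fails for a wide step $x,y$ at time $t$. Then some pair $i,i'\in A$ and some pair $j,j'\in B$ are not free at $x(t)$. Define
$$\alpha(z)=(z_i-z_{i'})-(x_i-x_{i'}),\qquad \beta(z)=(z_j-z_{j'})-(x_j-x_{j'}).$$
Both functions vanish along the step. Both also vanish at all points of $D$ in some neighborhood of $x(t)$ in the quotient.

Let $\chi\ge0$ be a bump supported in this neighborhood with $\chi(x(t))>0$, and put $W=\chi\alpha\beta$. Then $\nabla W=0$ on $D$, and $\partial_i\partial_jW=\chi$ along the step. By Lemma 10(b), the probability of $\{Y_x=i,\ Y_y=j\}$ changes by
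$$-\varepsilon\int_0^\ell\chi(x(s))\,ds<0.$$
This query is therefore not identified. ∎

Together, Theorems 9 and 11 also show that identification of all two-world queries implies identification of all queries.

## 3 Families of Interventions

We now apply the criterion to families that arise in practice, and then consider what survives when it fails.

### The Families

**All distributions.** A general-purpose sampler accepts any logits. The family $D=\mathbb R^k$ contains all joins, and every pair is free everywhere.

**Corollary 12.** *For every $k$, a stable mechanism on all positive distributions over $[k]$ has the same finite-dimensional distributions as Gumbel-max.*

**Few outcomes.** Wide steps require four outcomes, so for $k=3$ the criterion is just (J). For $k=2$, every join of $x$ and $y$ represents the same distribution as $x$ or $y$. The criterion then always holds, which recovers identification under binary monotonicity.

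**Finite tables.** In a finite family, no pair is free anywhere. Condition (S) then says that there are no wide steps.

**Corollary 13.** *Let $\mathcal P$ be a finite set of positive distributions. Stability identifies every query on $\mathcal P$ if and only if, for all $p,q\in\mathcal P$:*

1. *for each $i$, the normalization of $\max(p/p_i,\ q/q_i)$ belongs to $\mathcal P$; and*
2. *if $q/p$ takes exactly two values, then one of them is taken at only one outcome.*

For rational inputs, both conditions can be checked in polynomial time. The test extends to a causal model with positive conditional probability tables and an independent latent variable at each node. Its counterfactuals are determined by the joint laws of each node's responses to its parents, and those laws are themselves counterfactuals. So stability at each node identifies the whole model exactly when every table passes the test.

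**Convex families.** A convex family with nonempty interior satisfies (S). It contains the segment between any two of its points, and each of its points is a limit of interior points. Only (J) remains to be checked.

For example, fix $x^\circ$ and allow each logit to be offset by at most $r>0$. This family is defined by the inequalities $x_m-x_{m'}\le x^\circ_m-x^\circ_{m'}+2r$, which are preserved by coordinatewise maxima. Stability forces Gumbel-max on it, however small $r$ is.

**Linear softmax layers.** Let $M\in\mathbb R^{k\times d}$ have one row, or embedding, for each outcome. Consider
$$D=\{x^\circ+Mh+c\mathbf 1:\ h\in\mathbb R^d,\ c\in\mathbb R\}.$$

**Corollary 14.** *Every query is identified on this family if and only if the distinct rows of $M$ are affinely independent and at most one of them is repeated. In particular, identification fails if the rows are distinct and $d<k-1$.*

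*Proof.* Write $D=x^\circ+V$, and partition $[k]$ into blocks of equal rows. The distinct rows are affinely independent exactly when $V$ contains every vector that is constant on blocks. In that case (J) holds, because maxima preserve constancy on blocks.

Conversely, assume (J), and choose $v\in V$ with distinct values on distinct blocks. Joining $x^\circ$ and $x^\circ+v$ at $i$ shows that $(v-v_i\mathbf 1)_+\in V$. These vectors, together with $\mathbf 1$, span all vectors that are constant on blocks.

Now suppose (J) holds. The sets $B$ that occur in steps are the nonempty proper unions of blocks. A pair is free at a point of $D$ exactly when its members lie in different blocks. So (S) fails exactly when two blocks each have at least two members. ∎

A language model's hidden dimension is typically far smaller than its vocabulary. Stability across all hidden states therefore does not single out Gumbel-max. By Corollary 12, stability across all logit vectors does.

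**General outcome spaces.** Let $\nu$ be a probability measure on a standard Borel space. For each bounded measurable function $x$, let $Y_x$ have law proportional to $e^x\nu$. Here stability means that, for all $x$ and $y$, almost surely
$$Y_x=Y_y\quad\text{or}\quad(y-x)(Y_y)>(y-x)(Y_x).$$
The *Poisson race* draws independent $\xi_n\sim\nu$ and the arrival times $T_n$ of an independent unit-rate Poisson process. It returns the $\xi_n$ that minimizes $T_ne^{-x(\xi_n)}$. It has the required marginals (Maddison, Tarlow, and Minka 2014; Li and El Gamal 2018), and it is stable by the argument following Definition 2.

**Corollary 15.** *Every such stable mechanism has the same finite-dimensional distributions as the Poisson race.*

*Proof.* We show that $\Pr(Y_{x^1}\in C_1,\dots,Y_{x^n}\in C_n)$ is determined for all measurable sets $C_a$.

First let the $x^a$ be simple functions, and take the finite partition generated by them and the sets $C_a$. Functions that agree $\nu$-almost everywhere give the same outcome by stability, so we may discard null cells. As $x$ ranges over functions constant on cells, the cell containing $Y_x$ is a stable mechanism on all positive distributions over cells. Corollary 12 determines the probability.

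For a general bounded $y$, choose a simple $x$ with $x\le y\le x+\varepsilon$. Given a measurable set $C$, let $z$ equal $x$ on $C$ and $x+\varepsilon$ elsewhere. Both $x-z$ and $y-z$ are nonnegative on $C$ and nonpositive elsewhere. Hence $Y_z\in C$ forces $Y_x,Y_y\in C$. Moreover, $\Pr(Y_z\in C)\ge e^{-\varepsilon}\Pr(Y_x\in C)$.

Applying this to $C$ and its complement shows that $\mathbb I[Y_x\in C]$ and $\mathbb I[Y_y\in C]$ differ with probability at most $\varepsilon$. The general case follows from the simple case as $\varepsilon\to0$. ∎

### A Measure of Ambiguity

Implemented samplers accept logits of finite precision. The grid $D_\gamma=\gamma\mathbb Z^k+\mathbb R\mathbf 1$ satisfies (J). For $k\ge4$ it has wide steps and no free pairs, so exact identification fails at every spacing. The next result shows that the failure is small.

**Theorem 16.** *For every $k$, every stable mechanism on $D_\gamma$, and all $x,y\in D_\gamma$, the law of $(Y_x,Y_y)$ is within total variation distance $2\gamma$ of its law under Gumbel-max.*

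*Proof.* We may take $x,y\in\gamma\mathbb Z^k$. Let $\delta=y-x$. By Lemma 7(a), the diagonal probabilities $\Pr(Y_x=Y_y=i)$ are identified.

Consider the points $x+(\delta-d\mathbf 1)_+$ as $d$ decreases from $\max_m\delta_m$ to $\min_m\delta_m$ in decrements of $\gamma$. Consecutive points form steps of length $\gamma$. By Lemma 7(b) and (3), for $i\ne j$ the indicator $\mathbb I[Y_x=i,\ Y_y=j]$ is the sum of the corresponding indicators over the steps with $i\in A$ and $j\in B$.

For each step and each $j\in B$, apply Lemma 8 with $h=\gamma$, $Z=\{j\}$, and $\psi=\gamma\mathbf 1_{B\setminus\{j\}}$. All the required points lie in $D_\gamma$. Summing the means of the $L_i$ over the steps gives numbers $c_{ij}$, independent of the mechanism, with
$$0\le c_{ij}\le\Pr(Y_x=i,\ Y_y=j),\qquad \sum_{i\ne j}c_{ij}\ge e^{-2\gamma}\Pr(Y_x\ne Y_y).$$
Including the diagonal, all stable laws of $(Y_x,Y_y)$ dominate one common measure of mass at least $e^{-2\gamma}\ge1-2\gamma$. Any two of them are therefore within total variation distance $2\gamma$. ∎

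### Individual Queries

A particular query may be identified even when its family fails Criterion 6. For finite families, we can say exactly when this happens for two worlds. A move from $i$ to $j\ne i$ with $\delta_j\le\delta_i$ has probability zero by definition, so two cases remain.

**Proposition 17.** *Let $D$ be finite, let $x,y\in D$, and let $\delta=y-x$.*

*(a) The query $\{Y_x=Y_y=i\}$ is identified if and only if $x\vee_i y\in D$.*

*(b) If $\delta_j>\delta_i$, the query $\{Y_x=i,\ Y_y=j\}$ is identified if and only if all the points $z^a$ of Lemma 7(b) lie in $D$ and none of the steps $z^{a-1},z^a$ is wide.*

*Proof.* Part (a) follows from Lemma 7(a) and the first paragraph of the proof of Theorem 11. In part (b), sufficiency follows from Lemma 7(b) and (2).

For necessity, first suppose one of the steps is wide. The difference $z_j-z_i$ strictly increases along the polygonal path through $z^0,\dots,z^n$, so the path does not meet itself modulo $\mathbb R\mathbf 1$. Since $D$ is finite, some interior point of the wide step has a neighborhood that avoids both $D$ and the other steps. Choose $i'\in A\setminus\{i\}$ and $j'\in B\setminus\{j\}$ for this step, and construct $W=\chi\alpha\beta$ in that neighborhood as in Theorem 11. Exactly one integral in Lemma 10(b) is nonzero, so the query is not identified.

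Now suppose no step is wide, but some $z=z^a$ lies outside $D$. Then $k\ge3$. The sets $B_a$ strictly increase, and each is either $\{j\}$ or $[k]\setminus\{i\}$. Hence $n\le2$. For a bump with $\nabla W=0$ on $D$, the possible steps contribute to Lemma 10(b) as follows.

- If $B_1=\{j\}$, then $j$ maximizes $\delta$ and $z^0=x$. This step contributes $-\varepsilon\,\partial_iW(z^1)$.
- If $B_n=[k]\setminus\{i\}$, then $i$ minimizes $\delta$ and $z^n=y$ modulo $\mathbb R\mathbf 1$. Differentiation along this step is $-\partial_i$, so it contributes $-\varepsilon\,\partial_jW(z^{n-1})$.

Thus $z$ is the only one of the $z^a$ outside $D$, and the total change is $-\varepsilon$ times $\partial_iW(z)$, $\partial_jW(z)$, or their sum.

Pick a third outcome $m$ and a bump $\chi$ that is supported away from $D$ and equals one near $z$. For $W(u)=\chi(u)(u_i+u_j-2u_m)$, all three quantities are positive. The query is therefore not identified. ∎

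## 4 Conclusion

Counterfactual stability is often given as the reason to use Gumbel-max. We have determined when it is a complete reason: the family of interventions must contain its joins and have free pairs along its wide steps. Under these conditions, outputs in auxiliary worlds capture everything about the latent variable that a counterfactual can depend on. General-purpose samplers meet the conditions. Softmax layers of low rank with distinct embeddings do not, so choosing Gumbel-max for them is an additional assumption.

Our characterization concerns closed families of positive distributions. Families with varying supports, and sharp bounds for unidentified queries in general families, are natural next problems.

## References

Chatzi, I.; Corvelo Benz, N.; Straitouri, E.; Tsirtsis, S.; and Gomez-Rodriguez, M. 2025. Counterfactual token generation in large language models. *CLeaR*.

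de Palma, A.; and Kilani, K. 2011. Transition choice probabilities and welfare analysis in additive random utility models. *Economic Theory* 46.

Develin, M.; and Sturmfels, B. 2004. Tropical convexity. *Documenta Mathematica* 9.

Fishburn, P. C. 1998. Stochastic utility. In *Handbook of Utility Theory*, volume 1.

Fosgerau, M.; McFadden, D.; and Bierlaire, M. 2013. Choice probability generating functions. *Journal of Choice Modelling* 8.

Haugh, M. B.; and Singal, R. 2023. Counterfactual analysis in dynamic latent state models. *ICML*.

Lally, J.; Kazemi, M.; and Paoletti, N. 2025. Robust counterfactual inference in Markov decision processes. arXiv preprint.

Lally, J.; Kazemi, M.; and Paoletti, N. 2026. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210.

Li, C. T.; and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64.

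Lorberbom, G.; Johnson, D. D.; Maddison, C. J.; Tarlow, D.; and Hazan, T. 2021. Learning generalized Gumbel-max causal mechanisms. *NeurIPS*.

Maddison, C. J.; Tarlow, D.; and Minka, T. 2014. A\* sampling. *NeurIPS*.

McFadden, D. 1981. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*.

Moulton, R.; and Jiang, Y. 2018. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*.

Oberst, M.; and Sontag, D. 2019. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*.

Pearl, J. 1999. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121.

Ravfogel, S.; Svete, A.; Snæbjarnarson, V.; and Cotterell, R. 2025. Gumbel counterfactual generation from language models. *ICLR*.

Rosenblatt, L.; and Witter, R. T. 2023. Counterfactual fairness is basically demographic parity. *AAAI*. arXiv:2208.03843.

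Saks, M.; and Yu, L. 2005. Weak monotonicity suffices for truthfulness on convex domains. *ACM Conference on Electronic Commerce*.

Sinnott, J.; Karimi, A.-H.; and Kohandel, M. 2026. TACC: Type-aware counterfactual couplings for discrete outcomes in Gaussian-process causal models. arXiv:2610.08689.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

Tsirtsis, S.; De, A.; and Gomez-Rodriguez, M. 2021. Counterfactual explanations in sequential decision making under uncertainty. *NeurIPS*.

Turansick, C. 2022. Identification in the random utility model. *Journal of Economic Theory* 203.

Yellott, J. I. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15.
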